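\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\POW}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ourtitle}{A Short Proof that the Attainable Power of the Randomization Test is Monotone in a Normal Model}

\title{\ourtitle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the one-sided randomization test at level $\alpha<1/2$ in a two-arm experiment whose design has $R$ mirrored pairs of allocations. We assume a positive additive treatment effect, a normal unobserved response component and no imbalance in the observed covariate. For equally correlated allocations, Krieger, Azriel, Sklar and Kapelner proved that power increases along the values of $R$ for which $2\alpha R$ is an integer. We give a short, self-contained proof. Shifting the normal density expresses the power through the sum of the largest terms of an exchangeable sequence, and the inequality $x\le c+(x-c)^+$ then compares two values of $R$.

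The proof gives strict inequality, and it applies unchanged when the pairs are sampled without replacement from a design with unequal correlations. In the equicorrelated model, the same expression also proves those authors' conjecture that power decreases as the correlation increases.
\end{abstract}

\section{Introduction}\label{sec:intro}

Our aim is to explain, with as little computation as possible, why a randomization test gains power when its design contains more allocations. An \emph{allocation} divides the subjects between treatment and control, and its \emph{mirror} exchanges the two arms. The experimenter runs one allocation from a \emph{design} of $R$ mirrored pairs. The test rejects if the resulting estimate is in the top $\alpha$ fraction of the estimates computed from all $2R$ allocations. Call $R$ \emph{attainable} if $2\alpha R$ is an integer.

\citet[Theorem A.4]{Krieger2020} proved that, in a normal model with equally correlated allocations and no covariate imbalance, power increases along the attainable values of $R$. Their argument writes the power as a mixture of binomial probabilities, derives the mixing density from an implicit equation, shows that this density decreases and locates the sign change of a difference of incomplete beta functions. We obtain the theorem without any of these steps, and without appeal to the theory of optimal tests.

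Section~\ref{sec:formulation} defines the test and its power. Section~\ref{sec:results} states the assumptions and describes the results. Section~\ref{sec:discussion} compares the argument with earlier work and credits its ingredients. Proofs are in the Appendix, where Theorems~\ref{thm:formula} and~\ref{thm:R} make up the entire proof of the main result.

\section{Formulation}\label{sec:formulation}

We work in the setting of \citet{Krieger2020}. There are $n$ subjects, and an allocation $\w\in\{-1,+1\}^n$ produces the responses
\[
\y=\beta\w+\beta_x\x+\z,
\]
where $\x$ is an observed covariate and $\z$ is unobserved. We test $\beta\le0$ against $\beta>0$ at a level $\alpha\in(0,1/2)$ using the estimator $\w^\top\y/n$. The design is $\{\pm\w_1,\ldots,\pm\w_R\}$. As in their Assumption 3.3, we suppose throughout that the covariate is balanced, $\w_j^\top\x=0$, so that $\x$ drops out of every estimate.

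It is convenient to rescale. Put
\[
\bu_j:=\w_j/\sqrt n,\qquad \U_R:=\{\pm\bu_1,\ldots,\pm\bu_R\},\qquad \gamma:=\sqrt n\,\beta,\qquad k:=\lfloor2\alpha R\rfloor.
\]
The $\bu_j$ are unit vectors, and $r_{ij}:=\bu_i^\top\bu_j$ are the \emph{allocation correlations}. If $\bu\in\U_R$ is run, then $\sqrt n$ times the estimate computed from $\bv\in\U_R$ is $\bv^\top(\z+\gamma\bu)$.

For any vector $\y$, let $A(\y)$ consist of the $k$ elements $\bv\in\U_R$ with the largest values of $\bv^\top\y$. (Ties will have probability zero.) The test rejects when $\bu\in A(\z+\gamma\bu)$. Its power, averaged over the allocation that is run, over $\z$ and over any randomness in the design, is
\begin{equation}\label{eq:power}
\POW_R:=\frac1{2R}\,\E\sum_{\bu\in\U_R}\ind{\bu\in A(\z+\gamma\bu)}.
\end{equation}
This definition makes sense for unit vectors in any dimension, and we use it in that generality.

\section{Results}\label{sec:results}

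We compare the design formed by the first $R$ pairs with the one formed by $N>R$ pairs, under two assumptions.

\begin{assumption}[Normal unobserved component]\label{ass:normal}
The vector $\z$ is standard normal and independent of $\bu_1,\ldots,\bu_N$.
\end{assumption}

\begin{assumption}[Exchangeable allocation correlations]\label{ass:exch}
The unit vectors $\bu_1,\ldots,\bu_N$, which may be fixed or random, satisfy $|r_{ij}|<1$ for $i\ne j$. Permuting them does not change the distribution of the matrix $(r_{ij})$.
\end{assumption}

Two cases are of interest.

\emph{The equicorrelated model.} Let $0\le\rho<1$, $\z=(Z_0,\ldots,Z_N)^\top$ and $\bu_j=\sqrt\rho\,\be_0+\sqrt{1-\rho}\,\be_j$, where $\be_0,\ldots,\be_N$ is the standard basis. Then $r_{ij}=\rho$ for $i\ne j$. When $\bu_1$ is run, the scaled estimates are $\pm V_{11},\ldots,\pm V_{1R}$, where
\[
V_{11}=\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_1+\gamma,\qquad
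V_{1j}=\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_j+\rho\gamma\quad(j\ge2).
\]
By symmetry, all terms in Equation~\ref{eq:power} have the same expectation. So $\POW_R$ is the probability that at most $k-1$ of the estimates exceed $V_{11}$. This is exactly the power in Equation 11 and Theorem A.4 of \citet{Krieger2020}.

\emph{Sampled designs.} Take any collection of at least $N$ distinct mirrored pairs, fix one representative of each, and draw $\w_1,\ldots,\w_N$ uniformly without replacement from the representatives. Assumption~\ref{ass:exch} holds whatever the correlations in the collection are.

Our proof keeps all $2R$ terms of Equation~\ref{eq:power} together. Each term concerns a different shift of $\z$. Removing the shifts turns them into weights attached to the single set $A(\z)$. For $\gamma>0$, define
\[
B_j:=\bu_j^\top\z,\qquad X_j:=e^{\gamma|B_j|-\gamma^2/2},
\]
and let $S_R$ be the sum of the $\lfloor2\alpha R\rfloor$ largest of $X_1,\ldots,X_R$. The outcome is
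\begin{equation}\label{eq:formula}
\POW_R=\frac{\E S_R}{2R}
\end{equation}
(Theorem~\ref{thm:formula} in the Appendix).

For attainable $R$, then, power is $\alpha$ times the expected average of the top $2\alpha$ fraction of an exchangeable sample of size $R$. Selecting a fixed fraction from a larger pool gives a higher expected average. Theorem~\ref{thm:R} makes this precise: under the two assumptions and for $\gamma>0$,
\begin{equation}\label{eq:main}
\POW_R<\POW_N\qquad\text{whenever $R<N$ and $N$ is attainable.}
\end{equation}
The equicorrelated model with $R$ also attainable is the theorem of \citet{Krieger2020}.

We turn next to the role of $\rho$ in the equicorrelated model. \citet{Krieger2020} conjectured that power decreases in $\rho$ for every fixed $R$, and proved this for $R=2$ and $\alpha=1/4$. Equation~\ref{eq:formula} reduces the conjecture to Jensen's inequality, because $\rho$ affects the dependence among the $X_j$ but not their marginal distribution. Theorem~\ref{thm:rho} shows that the decrease is strict when $\gamma>0$ and $k\ge1$. If $k=0$, the test never rejects.

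Finally, their Theorem A.5 concerns the variability of the power over $\z$ in the equicorrelated model, with the critical value replaced by its large-$R$ limit. It is independent of the main theorem. For completeness, Theorem~\ref{thm:var} records their variance decomposition and checks that both of its terms are positive when $\rho>0$ and $\gamma>0$.

\section{Discussion}\label{sec:discussion}

The proof of Equation~\ref{eq:main} uses the form of the normal density, exchangeability and one inequality between real numbers. It never computes the distribution of a rank or a $p$-value, which is why equal correlations are not needed. This matters for design. An equicorrelation matrix with $0\le\rho<1$ is nonsingular, so actual allocations can realize it only if $R\le n$. Sampled designs have no such limit. Under normality and covariate balance, the theorem therefore covers the thousands of allocations that \citet{Krieger2020} recommend for small experiments.

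Monotonicity in the number of draws is an old question for Monte Carlo tests. At attainable sizes, \citet{Hope1968} obtained it from a monotone likelihood ratio and \citet{Jockel1986} from concavity of power as a function of the level. To use such a result here, one must first verify a shape condition, and the density calculation of \citet{Krieger2020} amounts to that verification. \citet{Cha2026} show that the power of a Monte Carlo permutation test can fall between attainable sizes. The same mechanism explains our restriction on $N$: adding a pair while $k$ stays fixed only adds competitors.

The closest argument known to us is that of \citet[Theorem 2 of the arXiv version]{Koning2024}. He shows that, against a normal shift, enlarging the group of an invariance test cannot lower its power. The proof identifies the test as a likelihood ratio test of invariance, in the tradition of \citet{Lehmann1949}, and applies the Neyman--Pearson lemma. The vectors $\U_R$ that we chose for the equicorrelated model form an orbit under coordinate permutations and a global sign change, so his theorem can be used to obtain the weak inequality at attainable sizes in that model. That route rests on the optimality theorem for invariance tests. Ours exploits the same likelihood ratio, but replaces the groups, the composite null hypothesis and the optimality theorem by Equation~\ref{eq:threshold}. It also gives strictness, and covers sampled designs, which need not be orbits.

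Both of our steps have precedents in other fields. For $k=1$, Equation~\ref{eq:formula} is the classical formula for the probability of correct decoding in Gaussian noise (\citealp{Balakrishnan1961}; see also \citealp[Section 3.1]{Mulgund2026}), and we derive it in the same way for general $k$. Bounding an upper-tail average through a threshold is the device of \citet{Rockafellar2000}. The resulting comparison of sample sizes is an exchangeable version of the monotone bias of sampled optimization problems \citep{Mak1999}. The conditioning used for Theorem~\ref{thm:rho} is standard in the study of positive dependence \citep{Shaked1985}. Our contribution is to recognize the power of the randomization test as such a tail average and to draw these consequences.

\subsection{Further Research}

Normality and covariate balance ensure that the estimator ranks allocations in the same order as the likelihood does. Without them the two orders can differ, and we make no claim about monotonicity. It would also be useful to know whether the variability of the power decreases in $R$ when the exact critical value is used.

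\appendix
\section{Technical Results and Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

The notation needed for the proofs is collected here.

\begin{center}
\begin{tabular}{cl}
\hline
Symbol & Meaning\\ \hline
$\alpha$, $\gamma$ & The level, $0<\alpha<1/2$, and the scaled treatment effect\\
$k$ & $\lfloor2\alpha R\rfloor$, which is less than $R$\\
$\U_R$ & The unit vectors $\pm\bu_1,\ldots,\pm\bu_R$\\
$A(\y)$ & The $k$ elements $\bv\in\U_R$ with the largest $\bv^\top\y$\\
$B_j$, $X_j$ & $\bu_j^\top\z$ and $e^{\gamma|B_j|-\gamma^2/2}$\\
$S_R$ & The sum of the $\lfloor2\alpha R\rfloor$ largest of $X_1,\ldots,X_R$\\
$x^+$, $\Phi$ & $\max(x,0)$ and the standard normal distribution function\\ \hline
\end{tabular}
\end{center}

Given the $\bu_j$, the vector $(B_1,\ldots,B_N)$ is centered normal with covariance $(r_{ij})$. By Assumption~\ref{ass:exch}, it is therefore unconditionally exchangeable, and the $2N$ numbers $\pm B_j$ are almost surely distinct. So for $\gamma>0$ the $X_j$ are positive, integrable, exchangeable and almost surely distinct.

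\begin{theorem}\label{thm:formula}
Under Assumptions~\ref{ass:normal} and~\ref{ass:exch}, if $\gamma>0$ and $1\le R\le N$, then $\POW_R=\E S_R/(2R)$.
\end{theorem}

\begin{proof}
For a unit vector $\bu$, the density of $\z+\gamma\bu$ at $\y$ is $e^{\gamma\bu^\top\y-\gamma^2/2}$ times the density of $\z$ at $\y$. Applying this to each term of Equation~\ref{eq:power}, conditionally on the $\bu_j$, gives
\[
2R\,\POW_R=\E\sum_{\bu\in\U_R}\ind{\bu\in A(\z)}\,e^{\gamma\bu^\top\z-\gamma^2/2}.
\]
As $\bu$ ranges over $A(\z)$, the numbers $\bu^\top\z$ are the $k$ largest of $\pm B_1,\ldots,\pm B_R$. Since $k<R$, these are the $k$ largest of $|B_1|,\ldots,|B_R|$. Hence the sum is $S_R$.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:R}
Under Assumptions~\ref{ass:normal} and~\ref{ass:exch}, let $\gamma>0$, $0<\alpha<1/2$ and $1\le R<N$, with $2\alpha N$ an integer. Then $\POW_R<\POW_N$.
\end{theorem}

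\begin{proof}
Let $C$ be the $(2\alpha N)$th largest of $X_1,\ldots,X_N$. Every real $x$ satisfies $x\le C+(x-C)^+$, with equality exactly when $x\ge C$. Apply this to the terms of $S_R$ and of $S_N$. Since $k\le2\alpha R$ and $C>0$, and since every $X_j$ above $C$ is a term of $S_N$,
\begin{equation}\label{eq:threshold}
S_R\le2\alpha R\,C+\sum_{j=1}^R(X_j-C)^+,\qquad
S_N=2\alpha N\,C+\sum_{j=1}^N(X_j-C)^+.
\end{equation}
Because $C$ is a symmetric function of exchangeable variables, $\E(X_j-C)^+$ does not depend on $j$. Taking expectations and using Theorem~\ref{thm:formula},
\[
\POW_R\;\le\;\alpha\,\E C+\tfrac12\,\E(X_1-C)^+\;=\;\POW_N.
\]

It remains to see that the inequality in Equation~\ref{eq:threshold} is strict with positive probability. If $k<2\alpha R$, it is always strict. If $k=2\alpha R$, it is strict on the event $X_1<\cdots<X_N$, which has probability $1/N!$, because there $S_R$ contains the term $X_{(1-2\alpha)R+1}<X_{(1-2\alpha)N+1}=C$.
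\end{proof}

This completes the proof of the main theorem. The remaining two results are supplementary.

\begin{theorem}\label{thm:rho}
In the equicorrelated model, fix $\gamma>0$, $0<\alpha<1/2$ and $R$ with $k\ge1$. Then $\POW_R$ is strictly decreasing in $\rho\in[0,1)$.
\end{theorem}

\begin{proof}
Let $h(p):=\E\min\{k,\mathrm{Binomial}(R,p)\}$. Its derivative
\[
h'(p)=R\,\Prob\big(\mathrm{Binomial}(R-1,p)\le k-1\big)
\]
is strictly decreasing because $0\le k-1<R-1$, so $h$ is strictly concave. The number of terms of $S_R$ that exceed $t$ is $\min\{k,\#\{j\le R:X_j>t\}\}$, and its integral over $t>0$ is $S_R$. The $X_j$ are iid given $Z_0$, so Theorem~\ref{thm:formula} yields
\begin{equation}\label{eq:layers}
2R\,\POW_R=\int_0^\infty\E\,h\big(\Prob(X_1>t\mid Z_0)\big)\,dt.
\end{equation}

Let $\rho<\rho'<1$. With independent standard normal $G_0,G_1,G_2$, put
\[
B:=\sqrt\rho\,G_0+\sqrt{\rho'-\rho}\,G_1+\sqrt{1-\rho'}\,G_2,\qquad X:=e^{\gamma|B|-\gamma^2/2}.
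\]
The conditional probability in Equation~\ref{eq:layers} is distributed as $p:=\Prob(X>t\mid G_0)$ under $\rho$, and as $p':=\Prob(X>t\mid G_0,G_1)$ under $\rho'$. Since $p=\E[p'\mid G_0]$, Jensen's inequality gives $\E h(p')\le\E h(p)$. If $t>e^{-\gamma^2/2}$, then $p'<1$ and $p'\to1$ as $G_1\to\infty$, so $p'$ is not almost surely constant given $G_0$ and the inequality is strict. Now integrate over $t$.
\end{proof}

For the last result, define $q(s)>0$ in the equicorrelated model by $\Prob(|V_{12}|>q(s)\mid Z_0=s)=2\alpha$. This is the limiting critical value in Equation 9 of \citet{Krieger2020}. Using it in place of the exact critical value, the power given $\z$ becomes
\[
\widetilde\POW_R:=\frac1R\sum_{j=1}^RJ_j,\qquad
J_j:=\tfrac12\ind{\gamma+B_j>q(Z_0)}+\tfrac12\ind{\gamma-B_j>q(-Z_0)}.
\]

\begin{theorem}\label{thm:var}
In the equicorrelated model with $0<\rho<1$, $\gamma>0$ and $0<\alpha<1/2$, we have $\Var\widetilde\POW_R=a+b/R$, where $a,b>0$ do not depend on $R$.
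\end{theorem}

\begin{proof}
The $J_j$ are iid given $Z_0$. The law of total variance gives the formula with $a=\Var g(Z_0)$ and $b=\E\Var(J_1\mid Z_0)$, where $g(s):=\E[J_1\mid Z_0=s]$.

Given $Z_0=s$, the variable $J_1$ equals $1/2$ for large $|B_1|$ and equals $0$ when $\gamma-q(-s)<B_1<q(s)-\gamma$. This interval is nonempty for large $|s|$, because $q(s)\to\infty$ as $|s|\to\infty$. Hence $b>0$.

Put $\pi(s):=\Prob(V_{12}>q(s)\mid Z_0=s)$, $\delta:=\gamma\sqrt{1-\rho}$ and $H(p):=\Phi(\Phi^{-1}(p)+\delta)$. Then $2g(s)=H(\pi(s))+H(\pi(-s))$. We have $H(0)=0$, and $H$ is increasing and strictly concave since $H'(p)=e^{-\delta\Phi^{-1}(p)-\delta^2/2}$. The conditional mean of $V_{12}$ is $\sqrt\rho\,s+\rho\gamma$, so $\pi(0)\ge\alpha$, while $\pi(s)\to2\alpha$ and $\pi(-s)\to0$ as $s\to\infty$. Therefore
\[
g(0)\ge H(\alpha)>\tfrac12H(2\alpha)=\lim_{s\to\infty}g(s).
\]
The continuous function $g$ is not constant, so $a>0$.
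\end{proof}

\end{document}
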